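# A Short Proof of the Convergence Rate of the Landweber-Fridman Risk Neutral Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrasco & Tsafack (2023) estimate a risk neutral density by running $1/\alpha$ Landweber-Fridman steps on a functional regression of $n$ option prices on their payoffs. Their main theorem bounds the conditional mean integrated squared error by $O_p(\alpha^\mu)+O_p(1/(\alpha^2n))$ when $\alpha^2n\to\infty$. This note gives a short proof in their setting: i.i.d. put data, strikes with a finite sixth moment, a source condition of any order $\mu\ge0$, and a density correction whose window grows with $n$. The estimation of the covariance operator is handled by one binomial expansion, valid in every sample. For completeness, we also prove their pointwise asymptotic normality result, including its studentized form, under their additional assumptions.

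**Keywords:** Risk neutral density, Landweber-Fridman, functional regression, early stopping, source condition.

## 1 Introduction

The risk neutral density (RND) determines the prices of all European claims with a given maturity. Recovering it from a cross-section of noisy prices is an ill-posed problem, because pricing integrates the density twice. Carrasco & Tsafack (2023), hereafter CT, treat the RND as the slope of a functional linear regression. They solve the normal equation by a stopped Landweber-Fridman (LF) iteration and turn the output into a density by the method of Glad et al. (2003). Their main theorem, Proposition 1, is a convergence rate for this estimator. Their Proposition 2 adds pointwise asymptotic normality under high-level conditions.

When the operator is known, the analysis of LF is classical (see Engl et al. (1996)). Here the covariance operator $K$ is replaced by an estimate $\hat K$ that need not commute with it, while smoothness is measured in terms of $K$. The literature deals with this in two ways.

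The first is to regard LF as a spectral filter and to compare functions of $\hat K$ with functions of $K$. Blanchard & Mücke (2018) follow this route, using concentration and operator perturbation inequalities. They obtain minimax rates for a large class of filters when the regressors are bounded. For related bounds with estimated operators in econometrics, see Johannes et al. (2010) and Babii & Florens (2018).

The second is to compare the sample iteration with a population iteration, as in Yao et al. (2007). This is the simplest earlier method that we know, and the closest to ours. Rosasco & Villa (2015) use it to obtain the same rate as CT for an incremental version of the algorithm with bounded data. Stripped of its incremental features, their bound on the sample error has four parts:

1. derive and solve a recursion for the difference between the two iterations;
2. show that the sample step $I-\omega\hat K$ is nonexpansive;
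3. bound the population iterates;
4. apply concentration inequalities to the sample moments.

In the model of CT, part 2 can fail, since the payoffs are unbounded and the step size $\omega$ is restricted only through $K$. Adapting the argument requires setting aside an exceptional event.

The contribution of this note is a proof that omits parts 1 to 3 and the exceptional event, and replaces part 4 by two variance computations. The error after $m=1/\alpha$ steps has a closed form in powers of $I-\omega\hat K$. We expand these powers around the contraction $I-\omega K$. The cost is a factor $\exp(m\omega\|\hat K-K\|)$, and the hypothesis $\alpha^2n\to\infty$ makes this factor tend to one. The argument uses nothing about $\hat K$ except its distance to $K$, and it is the same for all $\mu\ge0$. We also replace the two theorems of Glad et al. (2003) invoked by CT with a few lines of pointwise inequalities.

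The ingredients are not new. The idea of comparing with the population iterate comes from the papers above, the binomial bound on powers is a standard operator inequality, and the bias calculation is the textbook one. The gain is in brevity, and we do not obtain the exponential tail bounds available for bounded data. We were not able to consult the online appendix that contains the proofs of CT. Our comparison is therefore with their main text and with the arguments described above. None of their lemmas is used.

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Appendix A is the complete proof of the main theorem. Appendix B treats asymptotic normality and is not needed for Appendix A.

## 2 Estimation of the risk neutral density

### 2.1 The regression model

Let $\mathbb H=L^2([0,\infty))$, with inner product $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|$ for its norm and for the operator norm, and $a_+=\max(a,0)$. A put with strike $x$ has payoff $z_x(s)=(x-s)_+$, so that $\|z_x\|^2=x^3/3$. The data are strikes $\kappa_i$ and prices $Y_i$, compounded to maturity, that satisfy

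$$Y_i=\langle Z_i,f\rangle+\varepsilon_i,\qquad Z_i=z_{\kappa_i},\qquad i=1,\dots,n,$$

where $f$ is a probability density. A generic observation is written without an index. Define

$$K\phi=E[\langle Z,\phi\rangle Z],\qquad \hat K\phi=\frac1n\sum_{i=1}^n\langle Z_i,\phi\rangle Z_i,$$

$$\hat C_{zy}=\frac1n\sum_{i=1}^nY_iZ_i,\qquad \hat C_{z\varepsilon}=\frac1n\sum_{i=1}^n\varepsilon_iZ_i.$$

Then $\hat C_{zy}=\hat Kf+\hat C_{z\varepsilon}$. Let $(\lambda_j,v_j)_{j\ge1}$ be the eigenvalues, in decreasing order, and the orthonormal eigenfunctions of $K$.

### 2.2 The Landweber-Fridman method

Fix a step size $0<\omega\le1/\lambda_1$. Let $\alpha=\alpha_n$ be deterministic, with $m=1/\alpha$ a positive integer. Put

$$R=I-\omega K,\qquad \hat R=I-\omega\hat K,\qquad K_\alpha^{-1}=\omega\sum_{l=0}^{m-1}R^l,\qquad \hat K_\alpha^{-1}=\omega\sum_{l=0}^{m-1}\hat R^l.$$

The LF estimator is $\hat f_\alpha=\hat K_\alpha^{-1}\hat C_{zy}$. Its population counterpart is $f_\alpha=K_\alpha^{-1}Kf$.

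### 2.3 Density correction

The corrected estimator $\ddot f_\alpha$ is defined in two cases.

**Case 1.** If $\int(\hat f_\alpha)_+\ge1$, then $\ddot f_\alpha=(\hat f_\alpha-\xi)_+$, with $\xi\ge0$ such that $\int\ddot f_\alpha=1$. This level exists by continuity, because $\hat f_\alpha$ is a linear combination of the $Z_i$ and so is bounded with compact support.

**Case 2.** Otherwise $\ddot f_\alpha=(\hat f_\alpha)_++\eta_M\mathbf 1_{[0,M]}$, where $\eta_M=(1-\int(\hat f_\alpha)_+)/(2M)$.

CT let the window $M$ grow with the sample and suggest $M=n$. The height $\eta_M$ is theirs. On the half-line it must be doubled to give total mass one. Our proof uses only $0\le\eta_M\le1/M$ and covers both versions.

## 3 Asymptotic properties of the estimator

### 3.1 Convergence rate

We work under the assumptions of CT.

**A1.** The pairs $(\kappa_i,Y_i)$ are i.i.d. The strike has a continuous density on $\mathbb R^+$, and $E[\kappa^6]<\infty$.

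**A2.** $f\in\mathbb H$. Given $\kappa_1,\dots,\kappa_n$, each $\varepsilon_i$ has mean zero, variance $\sigma^2$ and a finite fourth moment.

**A3.** All eigenvalues of $K$ are positive, so that $(v_j)$ is an orthonormal basis of $\mathbb H$.

**A4.** For some $\mu\ge0$, $\;B=\sum_j\lambda_j^{-\mu}\langle f,v_j\rangle^2<\infty$.

**Proposition 1** (CT, Proposition 1). *Suppose that A1–A4 hold, that $\alpha^2n\to\infty$, and that $M\ge\alpha^2n$, as is the case for $M=n$. Then*

$$E\Big[\|\ddot f_\alpha-f\|^2\,\Big|\,\kappa_1,\dots,\kappa_n\Big]=O(\alpha^\mu)+O_p\Big(\frac1{\alpha^2n}\Big).\tag{1}$$

*The same bound holds for $\hat f_\alpha$. If also $\alpha\to0$, the left side tends to zero in probability, even when $\mu=0$.*

**Remarks.**

1. For $\mu>0$, the choice $\alpha\sim n^{-1/(2+\mu)}$ gives the rate $n^{-\mu/(2+\mu)}$.
2. For an arbitrary window, the proof gives (1) with an additional term $3/M$. A term of this order also appears in the bound that CT quote from Glad et al. (2003), and it is their reason for taking $M$ large.
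3. The only moment conditions used are $E\|Z\|^4<\infty$, $E[\varepsilon Z]=0$ and $E[\varepsilon^2\|Z\|^2]<\infty$. Heteroskedastic errors satisfying them are therefore covered.
4. Call payoffs do not belong to $L^2([0,\infty))$, which is why the model is stated for puts. On a bounded range of terminal prices, the proof applies to calls as well.

### 3.2 Asymptotic normality

Fix $s\ge0$ and let $\alpha\to0$. The formula $(K\phi)(s)=E[\langle Z,\phi\rangle Z(s)]$ and its sample analogue define the values at $s$ of the iterates used below. Put

$$W_i=(K_\alpha^{-1}Z_i)(s),\qquad \hat W_i=(\hat K_\alpha^{-1}Z_i)(s),\qquad V_n=\frac{E[\varepsilon^2W^2]}n=\frac{\sigma^2E[W^2]}n.$$

The variance $V_n$ is estimated by

$$\hat V_n=\frac{\hat\sigma^2}{n^2}\sum_{i=1}^n\hat W_i^2,\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n\big(Y_i-\langle Z_i,\hat f_\alpha\rangle\big)^2.$$

The remaining assumptions of CT, which presuppose $V_n>0$, are as follows.

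**A5.** $E|\varepsilon W|^3\big/\big(\sqrt n\,(E[\varepsilon^2W^2])^{3/2}\big)\to0$.

**A6.** $\big[(\hat K_\alpha^{-1}-K_\alpha^{-1})\hat C_{z\varepsilon}+(\hat K_\alpha^{-1}\hat K-K_\alpha^{-1}K)f\big](s)=o_p(V_n^{1/2})$.

**A7.** $f_\alpha(s)-f(s)=o(V_n^{1/2})$.

**A8.** $E[\varepsilon^4]<\infty$, $\;E[W^4]/n\to0$ and $\alpha^2n\to\infty$.

CT write the bias in A7 as its expansion in the $v_j$, thereby identifying $f(s)$ with the sum of its own expansion at $s$.

**Proposition 2** (CT, Proposition 2). *Let $\alpha\to0$. Under A1–A7,*

$$V_n^{-1/2}\big(\hat f_\alpha(s)-f(s)\big)\xrightarrow{d}\mathcal N(0,1).$$

*Under A1–A8, $\hat V_n/V_n\to1$ in probability, and the same limit holds with $\hat V_n$ in place of $V_n$.*

Hence, under A1–A8, the interval $\hat f_\alpha(s)\pm q\,\hat V_n^{1/2}$ has asymptotic coverage $1-a$ when $q$ is the standard normal quantile of order $1-a/2$.

## 4 Conclusion

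The condition $\alpha^2n\to\infty$ says that the number of iterations times the error in the covariance operator tends to zero. In this regime the LF estimator can be compared with its population version by expanding a polynomial, and the rate of CT follows from second moments. The expansion gives no useful bound when the number of iterations is much larger than $\sqrt n$, and we make no claim that the rate (1) is optimal for option payoffs.

## Appendix A. Proof of Proposition 1

**Error bound.** Since $\hat C_{zy}=\hat Kf+\hat C_{z\varepsilon}$ and $\omega\hat K=I-\hat R$, the geometric sum gives

$$\hat f_\alpha-f=-\hat R^mf+\omega\sum_{l=0}^{m-1}\hat R^l\hat C_{z\varepsilon}.$$

Let $\delta=\|\hat K-K\|$. We have $\|R\|\le1$ and $\|\hat R-R\|=\omega\delta$, so $\|\hat R^l\|\le e^{m\omega\delta}$ for $l\le m$. Multiply out $(R+(\hat R-R))^m$ and bound each term other than $R^m$ by the product of the norms of its factors. This gives

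$$\|\hat R^m-R^m\|\le(1+\omega\delta)^m-1\le m\omega\delta\,e^{m\omega\delta}.$$

Therefore, in every sample,

$$\|\hat f_\alpha-f\|\le\|R^mf\|+m\omega\,e^{m\omega\delta}D,\qquad D=\delta\|f\|+\|\hat C_{z\varepsilon}\|.\tag{2}$$

**Size of the two terms.** By A3 and A4, with the convention $0^0=1$,

$$\|R^mf\|^2=\sum_j(1-\omega\lambda_j)^{2m}\langle f,v_j\rangle^2\le B\sup_{\lambda\ge0}\lambda^\mu e^{-2m\omega\lambda}=B\Big(\frac{\mu\alpha}{2e\omega}\Big)^\mu.\tag{3}$$

By Cauchy-Schwarz, $\delta$ is at most the $L^2$ norm of the kernel of $\hat K-K$. This kernel and $\hat C_{z\varepsilon}$ are averages of centered i.i.d. terms, so

$$E[\delta^2]\le\frac{E\|Z\|^4}n=\frac{E[\kappa^6]}{9n},\qquad E\|\hat C_{z\varepsilon}\|^2=\frac{E[\varepsilon^2\|Z\|^2]}n=\frac{\sigma^2E[\kappa^3]}{3n}.\tag{4}$$

Markov's inequality yields $E[D^2\mid\kappa_1,\dots,\kappa_n]=O_p(1/n)$ and $m\delta=O_p(1/(\alpha\sqrt n))=o_p(1)$. The factor $e^{m\omega\delta}$ depends only on the strikes. Squaring (2) and conditioning on the strikes therefore proves (1) for $\hat f_\alpha$.

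**Correction.** Write $g=\hat f_\alpha$ and $p=\ddot f_\alpha$. In Case 1 we use the usual argument for a projection on a convex set. Pointwise,

$$(g-f)^2-(p-f)^2\ge2(g-p)(p-f)\ge2\xi(p-f).$$

The second inequality holds because $g-p=\xi$ where $p>0$, while $g-p\le\xi$ and $p-f\le0$ where $p=0$. As $\int p=\int f=1$, integration gives $\|p-f\|\le\|g-f\|$.

In Case 2, $|g_+-f|\le|g-f|$ because $f\ge0$, and $\|\eta_M\mathbf 1_{[0,M]}\|\le M^{-1/2}$. Thus, in both cases,

$$\|p-f\|\le\|g-f\|+M^{-1/2}.$$

Since $1/M\le1/(\alpha^2n)$, this proves (1).

Finally, if $\alpha\to0$, the series in (3) tends to zero by dominated convergence, because every $\lambda_j$ is positive. This gives consistency for all $\mu\ge0$. ∎

## Appendix B. Proof of Proposition 2

The difference $\hat f_\alpha(s)-f(s)$ is the sum of $n^{-1}\sum_i\varepsilon_iW_i$ and the two terms that A6 and A7 make negligible. For each $n$, the $\varepsilon_iW_i$ are i.i.d. and centered. Lyapunov's theorem (Billingsley (1995), Theorem 27.3) states that their standardized sum converges to $\mathcal N(0,1)$ when the ratio in A5 tends to zero. This proves the first assertion.

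For the second assertion we must compare $\hat W_i$ with $W_i$. Evaluation at $s$ is not continuous on $\mathbb H$, so we regard these weights as functions of the strike. The proof combines three familiar devices: the passage from $S^*S$ to $SS^*$ used in kernel methods, the squared-distance computation for a gradient step (see Engl et al. (1996), Chapter 6), and the truncation used in the Marcinkiewicz-Zygmund law of large numbers.

**Lemma 1.** *Suppose that A1 holds and that $w_n=E[W^2]>0$. Then $w_n$ is bounded away from zero, and*

$$\frac1n\sum_{i=1}^n(\hat W_i-W_i)^2=O_p\Big(\frac{w_n}{\alpha\sqrt n}\Big).$$

*Proof.* Let $P$ be the law of $\kappa$, let $P_n$ be its empirical law, and let $\|\cdot\|_n$ be the norm of $L^2(P_n)$. The map sending $\phi$ to the function $x\mapsto\langle z_x,\phi\rangle$ defines operators $S:\mathbb H\to L^2(P)$ and $\hat S:\mathbb H\to L^2(P_n)$. Their adjoints are

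$$S^*u=E[u(\kappa)Z],\qquad \hat S^*u=\frac1n\sum_iu(\kappa_i)Z_i,$$

so $S^*S=K$ and $\hat S^*\hat S=\hat K$. Define

$$\zeta(x)=z_x(s),\qquad u_h(x)=\omega\sum_{l<h}(R^lz_x)(s),\qquad \hat u_h(x)=\omega\sum_{l<h}(\hat R^lz_x)(s).$$

Then $u_0=\hat u_0=0$, $W_i=u_m(\kappa_i)$ and $\hat W_i=\hat u_m(\kappa_i)$. Also $|u_h(x)|\le C_h(x+\|z_x\|)$ for a constant $C_h$, so $u_h\in L^2(P)$. Using $\sum_{l\le h}R^l=I+\sum_{l<h}R^l(I-\omega K)$, the identity $Kz_x=E[\langle z_x,Z\rangle Z]$ and Fubini's theorem, we obtain the first of the recursions

$$u_{h+1}=u_h+\omega(\zeta-SS^*u_h),\qquad \hat u_{h+1}=\hat u_h+\omega(\zeta-\hat S\hat S^*\hat u_h).\tag{5}$$

The second is its sample analogue. Both hold at every $x$.

The operator $Q=I-\omega SS^*$ is positive semidefinite, because $\omega\|S\|^2=\omega\lambda_1\le1$. By (5), $u_h=\omega\sum_{l<h}Q^l\zeta$. Hence

$$E[u_h(\kappa)^2]=\omega^2\sum_{k,l<h}\langle\zeta,Q^{k+l}\zeta\rangle_{L^2(P)}$$

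is a sum of nonnegative terms, and

$$\omega^2E[\zeta(\kappa)^2]\le E[u_h(\kappa)^2]\le w_n,\qquad1\le h\le m.\tag{6}$$

The left side does not depend on $n$. It is positive, since $\zeta=0$ in $L^2(P)$ would force $w_n=0$. This proves the first claim.

Next put $d_h=\hat u_h-u_h$, $\;e_h=\hat S^*u_h-S^*u_h$ and $b_h=\hat S^*d_h+e_h$. By (5), $d_{h+1}=d_h-\omega\hat Sb_h$ in $L^2(P_n)$. By (4), the event $\omega\|\hat K\|\le3/2$ has probability tending to one. On this event,

$$\begin{aligned}\|d_{h+1}\|_n^2-\|d_h\|_n^2&=-2\omega\langle b_h-e_h,b_h\rangle+\omega^2\langle b_h,\hat Kb_h\rangle\\&\le\omega\Big(2\langle e_h,b_h\rangle-\tfrac12\|b_h\|^2\Big)\le2\omega\|e_h\|^2.\end{aligned}$$

Summing over $h$ gives

$$\|d_m\|_n^2\le2\omega\sum_{h<m}\|e_h\|^2.\tag{7}$$

The vector $(e_h)_{h<m}\in\mathbb H^m$ is the centered sample mean of $n$ independent copies of $X=(u_h(\kappa)Z)_{h<m}$. We have $\|X\|=\|Z\|U$, where $U^2=\sum_{h<m}u_h(\kappa)^2$, and $E[U^2]\le mw_n$ by (6). Split $X=X'+X''$ with $X'=X\mathbf 1\{\|Z\|\le n^{1/4}\}$. Then $\|X'\|\le n^{1/4}U$ and $\|X''\|\le n^{-1/4}\|Z\|^2U$. By Cauchy-Schwarz,

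$$E\Big[\Big(\sum_{h<m}\|e_h\|^2\Big)^{1/2}\Big]\le\Big(\frac{E\|X'\|^2}n\Big)^{1/2}+2E\|X''\|\le\frac{\sqrt{mw_n}}{n^{1/4}}\Big(1+2\sqrt{E\|Z\|^4}\Big).$$

Markov's inequality and (7) complete the proof of the lemma. ∎

Now assume A8. By Chebyshev's inequality,

$$\|u_m\|_n^2-w_n=O_p\big((E[W^4]/n)^{1/2}\big)=o_p(1).$$

As $w_n$ is bounded away from zero, $\|u_m\|_n^2/w_n\to1$ in probability. Lemma 1, the condition $\alpha\sqrt n\to\infty$ and the triangle inequality then give $\|\hat u_m\|_n^2/w_n\to1$ in probability.

The triangle inequality also gives

$$\Big|\hat\sigma-\Big(\frac1n\sum_i\varepsilon_i^2\Big)^{1/2}\Big|\le\|\hat K\|^{1/2}\,\|\hat f_\alpha-f\|,$$

and the right side is $o_p(1)$ by Appendix A. So $\hat\sigma^2\to\sigma^2$ in probability, by the law of large numbers. Consequently

$$\frac{\hat V_n}{V_n}=\frac{\hat\sigma^2}{\sigma^2}\cdot\frac{\|\hat u_m\|_n^2}{w_n}\xrightarrow{P}1,$$

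and Slutsky's lemma gives the second assertion. ∎
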